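\documentclass[10pt, a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Remark}

\title{Dynamic Pricing for Real Estate: A Short Optimality Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the deterministic sale of a fixed stock of real estate (RE) under variable demand, with intermediate sales and revenue targets. Razumovskiy, Gerasimova and Karenin showed that it is optimal to follow the most stringent target. We derive this from one inequality and one induction, with no calculus of variations and without assuming that an optimum exists. We use their feasibility assumptions and a continuous purchase propensity whose marginal revenue is non-decreasing in the price. The same induction proves their theorem on the time value of money for a linear propensity, with prices capped at the level where sales stop.
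\end{abstract}

\section{Introduction}

A classical problem of dynamic pricing is to sell a fixed stock by a deadline for the largest possible revenue; see Gallego and van Ryzin \cite{GvR} and the review \cite{BC}. An RE developer often has to reach prescribed sales and revenue by intermediate dates as well. Besbes and Maglaras \cite{BM} showed that the optimal policy then tracks the most stringent of the future targets. Razumovskiy, Gerasimova and Karenin \cite{RGK} extended this from constant to variable total demand (their Theorem~1) and, for a linear purchase propensity, to a model with the time value of money (their Theorem~2). The model, the algorithm and the results proved below come from these two papers.

Our tools also have a history. Certifying a policy by pointwise maximization of revenue minus a fictitious cost is Everett's form of the multiplier method \cite{Everett}. For linear cumulative constraints, which here means sales targets only, Padakandla and Sundaresan \cite{PS} show that a greedy algorithm has monotone marginal costs and then verify the Karush--Kuhn--Tucker conditions; see also the review \cite{AS}. In that special case our induction amounts to the familiar proof of the majorization inequality by tangent lines and summation by parts; see \cite{MO} for the inequality. A similar greedy rule with two kinds of cumulative constraints occurs in transmission scheduling \cite{BUK}. We use no result of these works without proof.

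Section~\ref{sec:model} sets out the model and the algorithm. Section~\ref{sec:demand} proves the main theorem, and Section~\ref{sec:tvm} treats the time value of money. Sections~\ref{sec:examples} and~\ref{sec:further} contain examples and questions.

\subsection{Main results and contributions}

The contribution of this paper is a simpler proof of both theorems of \cite{RGK}. Each price chosen by the algorithm maximizes profit for some unit cost $c$, and these costs never decrease. Let a feasible rival policy lead the algorithm by $s$ in sales and by $r$ in revenue. We show that at the end of every step
\[
s\ge 0\qquad\text{and}\qquad r\le c\,s .
\]
The two inequalities sustain each other. The first lets the second survive an increase of $c$, and the second makes a binding revenue target act as a binding sales target. When the stock runs out we have $s=0$, hence $r\le0$.

The proof in \cite{RGK} starts from an optimal policy whose existence is taken for granted. It finds the shape of that policy between targets from an Euler--Lagrange equation, locates the first disagreement with the algorithm, and reaches a contradiction in two cases, one of which splices two policies at a crossing time. These steps are then repeated for the second theorem. We need none of them. Our induction serves both theorems, and it also shows that an optimum exists and that the algorithm sells exactly the stock. We compare with \cite{RGK} because it is the only proof known to us at this generality; we have not examined the proof for constant demand in \cite{BM}.

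Two points in the statements of \cite{RGK} need correction. The monotonicity assumption is printed with its direction reversed (Remark~\ref{rem:assumptions}), and the closed formulas of the linear case require prices not to exceed the level where sales stop (Theorem~\ref{thm2}). Section~\ref{sec:examples} shows that the statements are false without these corrections.

\section{Basic model}\label{sec:model}

A stock $S>0$ is sold during $[0,T]$. Customers arrive at an integrable rate $\Lambda(t)\ge0$, and a fraction $v(p)\in[0,1]$ of them buy at the price $p\ge0$. The function $pv(p)$ has a unique maximizer $p^*$. Sales stop at a price $\overline p\in(p^*,+\infty]$: we have $v>0$ below $\overline p$ and $v=0$ from $\overline p$ on. Higher prices are identified with $\overline p$. Charging $\overline p$ brings no sales and no revenue, even if $\overline p=+\infty$. We assume the following.
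\begin{itemize}
\item[1.] $v$ is piecewise differentiable and is continuous on $[p^*,+\infty)$.
\item[2.] $v'<0$ on $(p^*,\overline p)$.
\item[3.] The marginal revenue $h(p)=p+v(p)/v'(p)$ is non-decreasing on $(p^*,\overline p)$.
\end{itemize}
The break points of $v$ are omitted wherever $v'$ or $h$ appears.

\begin{note}\label{rem:assumptions}
Condition 3 is printed in \cite{RGK} with ``non-increasing''. This is a misprint: the remark following it there verifies $h'>0$, and the linear model has $h'=2$. Continuity is implicit in \cite{RGK}, where the algorithm solves equations for the price. Condition 2 is required there only almost everywhere, which is equivalent: condition 3 divides by $v'$, and a derivative without zeros has one sign on each piece.
\end{note}

A \emph{policy} is a measurable function $U:[0,T]\to[0,\overline p]$. Its cumulative sales and revenue are
\[
S_U(t)=\int_0^t v(U)\,\Lambda\,dt',\qquad
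R_U(t)=\int_0^t \varphi\,U\,v(U)\,\Lambda\,dt'.
\]
Here $\varphi(t)>0$ is the value of a unit of money at time $t$; it is measurable and $\varphi\Lambda$ is integrable. The basic model has $\varphi=1$. For functions of time, ``almost everywhere'' refers to $\Lambda(t)\,dt$, and policies that agree almost everywhere are identified.

On a grid $0=\tau_0<\tau_1<\dots<\tau_k=T$ we are given the \emph{targets}
\[
S_U(\tau_i)\ge S_i,\qquad R_U(\tau_i)\ge R_i\qquad(1\le i\le k),
\]
with $S_k=S$. A policy is \emph{feasible} if it meets all targets and $S_U(T)=S$. It is \emph{optimal} if it is feasible and maximizes $R_U(T)$ among feasible policies. Throughout we keep the two feasibility assumptions of \cite{RGK}: the constant price $p^*$ meets all targets (possibly selling more than $S$), and some feasible policy exists.

\subsection{Basic algorithm}\label{sec:alg}

Let $\varphi=1$ and $t_0=0$. At step $m\ge1$ the policy $P$ is known on $[0,t_{m-1})$, and $S_P(t_{m-1})<S$. Call a price $x\ge p^*$ \emph{admissible} if charging $x$ from $t_{m-1}$ until $T$ meets all targets. Let $x_m$ be the largest admissible price, and let $t_m>t_{m-1}$ be the date of a target that it meets exactly. This is the most stringent target; ties are broken arbitrarily. Put $P=x_m$ on $[t_{m-1},t_m)$. Stop at the first step $n$ with $S_P(t_n)\ge S$, and put $P=\overline p$ for any remaining time.

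Every step can be carried out. The price $p^*$ is admissible at step $1$, and $x_{m-1}$ remains admissible at step $m$. The admissible set is closed by continuity. It is bounded away from $\overline p$, because some stock remains and $v(x)\to0$ as $x\to\overline p$ (for $\overline p=+\infty$, use that $xv(x)$ is bounded). So $x_m$ exists. It meets some later target exactly, since otherwise it could be raised. As $S_k=S$, the process stops by time $T$.

Thus $p^*\le x_1\le\dots\le x_n<\overline p$, and the output has the following property.
\begin{itemize}
\item[(T)] $P$ meets all targets dated up to $t_n$, and meets one exactly at each of $t_1,\dots,t_n$. Moreover $S_P(t_n)\ge S$, and $P=\overline p$ after $t_n$.
\end{itemize}

\section{Variable total demand}\label{sec:demand}

\begin{theorem}\label{thm1}
Under the assumptions of Section~\ref{sec:model}, let $\varphi=1$ and let $\Lambda\ge0$ be integrable, for instance piecewise continuous. Then the algorithm of Section~\ref{sec:alg} produces an optimal policy. If $h$ is strictly increasing, there is no other optimal policy.
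\end{theorem}

We first attach a unit cost to each price.

\begin{lemma}\label{lem:cost}
For $x\in[p^*,\overline p)$ put $c(x)=\inf_{x<p<\overline p}h(p)$. Then $c(x)$ is non-negative and non-decreasing in $x$, and $x$ maximizes $f(p)=(p-c(x))v(p)$ on $[0,\overline p]$. If $h$ is strictly increasing, $x$ is the only maximizer.
\end{lemma}

\begin{proof}
If $h(p_0)<0$, then $(pv)'=v'h>0$ on $(p^*,p_0)$, contrary to the choice of $p^*$. So $c=c(x)\ge0$, and monotonicity in $x$ is clear.

Since $f'=v'\cdot(h-c)$, the function $f$ is non-decreasing on $[p^*,x]$ and non-increasing on $[x,\overline p)$, strictly so if $h$ is strictly increasing. For $x<p<\overline p$ we have $c\le h(p)<p$, so $f(x)\ge f(p)>0=f(\overline p)$. Finally, if $p<p^*$ and $f(p)>0$, then
\[
f(p)=\Big(1-\frac cp\Big)pv(p)<\Big(1-\frac c{p^*}\Big)p^*v(p^*)=f(p^*)\le f(x).\qedhere
\]
\end{proof}

The next lemma is the induction. It allows any $\varphi$, for use in Section~\ref{sec:tvm}.

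\begin{lemma}\label{lem:compare}
Let $P$ have property \textup{(T)} for dates $0=t_0<\dots<t_n\le T$, and let $0=c_0\le c_1\le\dots\le c_n$. Suppose that for each $m$ and almost every $t\in[t_{m-1},t_m)$ the price $P(t)$ maximizes
\begin{equation}\label{eq:profit}
(\varphi(t)p-c_m)\,v(p)
\end{equation}
over $p\in[0,\overline p]$. Then $P$ is optimal. If these maximizers are unique, there is no other optimal policy.
\end{lemma}

\begin{proof}
Take any feasible policy $U$, and put
\[
s_m=S_U(t_m)-S_P(t_m),\qquad r_m=R_U(t_m)-R_P(t_m).
\]
We prove by induction that
\begin{equation}\label{eq:invariant}
s_m\ge0\qquad\text{and}\qquad r_m\le c_ms_m .
\end{equation}
This is trivial for $m=0$. If it holds for $m-1$, then
\begin{equation}\label{eq:step}
r_m-c_ms_m\;\le\;r_{m-1}-c_ms_{m-1}\;\le\;r_{m-1}-c_{m-1}s_{m-1}\;\le\;0 .
\end{equation}
For the first inequality, compare \eqref{eq:profit} at $U(t)$ and at $P(t)$ and integrate against $\Lambda$ over $[t_{m-1},t_m)$. The second uses $s_{m-1}\ge0$.

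Now $U$ meets the target that $P$ meets exactly at $t_m$. If it is a sales target, then $s_m\ge0$. If it is a revenue target, then $0\le r_m\le c_ms_m$, so again $s_m\ge0$, provided $c_m>0$. If $c_m=0$, then $P=p^*$ on $[0,t_m)$, and $r_m\ge0$ forces $U=p^*$ almost everywhere on that interval, so $s_m=0$. This proves \eqref{eq:invariant}.

For $m=n$ we get $S\le S_P(t_n)\le S_U(t_n)\le S$. Hence $s_n=0$ and $r_n\le0$, and neither policy sells or earns anything after $t_n$. So $S_P(t)=S_U(t)=S$ and $R_P(t)\ge R_U(t)$ for all $t\ge t_n$. Therefore $P$ is feasible, and it is optimal because $U$ was arbitrary.

If $U$ is optimal too, then $r_n-c_ns_n=0$, so equality holds throughout \eqref{eq:step} for every $m$. Thus $U(t)$ maximizes \eqref{eq:profit} for almost every $t<t_n$. If the maximizers are unique, $U=P$ before $t_n$, and after $t_n$ both equal $\overline p$ almost everywhere.
\end{proof}

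\begin{proof}[Proof of Theorem~\ref{thm1}]
The output of the algorithm has property (T), and $x_1\le\dots\le x_n$. By Lemma~\ref{lem:cost}, the costs $c_m=c(x_m)$ satisfy the hypotheses of Lemma~\ref{lem:compare}, with unique maximizers if $h$ is strictly increasing.
\end{proof}

\section{Time value of money and variable RE value}\label{sec:tvm}

\subsection{Growth of the RE value}

We now allow a general $\varphi$. In \cite{RGK} buyers may also value the property at time $t$ more highly by a factor $\kappa(t)>0$, so that a posted price $\widehat p$ attracts the fraction $v(\widehat p/\kappa(t))$. As observed there, the substitution $p=\widehat p/\kappa(t)$ gives the same problem with $\varphi\kappa$ in place of $\varphi$. We assume no monotonicity of $\varphi$, so this case is included.

\subsection{The case of linear $v(p)$}

As in \cite{RGK}, let $v(p)=\min\{1,\max\{0,a-bp\}\}$ with $0<a<2$ and $b>0$. Then $p^*=a/(2b)$, $\overline p=a/b$ and $h(p)=2p-a/b$. Constant prices are replaced by the curves
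\[
p_q(t)=\frac12\left[\frac ab-\frac q{\varphi(t)}\right],\qquad q\le0 .
\]
The \emph{capped algorithm} is that of Section~\ref{sec:alg}, with the continuations $\min\{p_q(t),a/b\}$ and with the least admissible value $q_m$ chosen at step $m$.

The \emph{closed-form algorithm} of \cite{RGK} omits the cap, computes with $a-bp$ in place of $v(p)$, and runs until time $T$. Let $I$, $J$, $K$ be the integrals of $\Lambda/\varphi$, $\Lambda\varphi$, $\Lambda$ over $[t_{m-1},\tau_j]$; its formulas presuppose $0<I<\infty$. The sales and revenue that it forecasts for $p_q$ on this interval are
\begin{equation}\label{eq:forecast}
\frac{aK+qbI}{2}\qquad\text{and}\qquad\frac{a^2J-q^2b^2I}{4b}.
\end{equation}
It equates them with the missing amounts $\sigma_j=S_j-S_P(t_{m-1})$ and $\rho_j=R_j-R_P(t_{m-1})$, and takes
\begin{equation}\label{eq:closed}
q_m=\max_{j:\ \tau_j>t_{m-1}}\left\{\frac{2\sigma_j-aK}{bI},\ -\sqrt{\frac{a^2J-4b\rho_j}{b^2I}}\right\}.
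\end{equation}
It then follows $p_{q_m}$ until a date $t_m=\tau_j$ that attains the maximum.

\begin{theorem}\label{thm2}
For this $v$, under the assumptions of Section~\ref{sec:model}, the capped algorithm produces the unique optimal policy. So does the closed-form algorithm, provided that the prices it outputs do not exceed $a/b$.
\end{theorem}

\begin{proof}
The price $\min\{p_q(t),a/b\}$ is the only maximizer of $(\varphi(t)p+q)v(p)$ on $[0,a/b]$. If $p_q(t)<a/b$, this is Lemma~\ref{lem:cost}, because $c(p_q(t))=-q/\varphi(t)$. Otherwise $-q/\varphi(t)\ge a/b$, and every price below $a/b$ gives a negative value. By Lemma~\ref{lem:compare} with $c_m=-q_m$, it remains to check (T) and $0\ge q_1\ge\dots\ge q_n$.

For the capped algorithm we argue as in Section~\ref{sec:alg}. The value $q=0$ gives $p^*$ and is admissible at step $1$, and $q_{m-1}$ remains admissible at step $m$. By dominated convergence, future sales and revenue are continuous in $q$, and future sales tend to $0$ as $q\to-\infty$. So a least admissible $q$ exists, and it meets a later target exactly.

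For the closed-form algorithm, both forecasts \eqref{eq:forecast} increase with $q\le0$. They meet all later targets at $q=q_{m-1}$ (at $q=0$ if $m=1$). So \eqref{eq:closed} is defined and is at most that value, and its forecasts meet all later targets, one of them exactly at $t_m$. If the output stays in $[p^*,a/b]$, the forecasts are the true sales and revenue on the intervals actually used. This gives (T) with $t_n=T$.
\end{proof}

\section{Numerical illustrations}\label{sec:examples}

The first example shows the induction at work. Let $a=b=1$ and $\varphi=1$, and let three periods bring $100$, $200$ and $100$ customers. The only nonzero targets are $R_1=24$, $S_2=100$ and $S_3=S=120$. We compare the algorithm with the feasible policy $U$ that charges $0.5$, $0.7$ and $0.9$.
\[
\begin{array}{c|cc|cc|cc|c}
m&x_m&c_m&S_P(t_m)&R_P(t_m)&s_m&r_m&r_m-c_ms_m\\ \hline
1&0.6&0.2&40&24&10&1&-1\\
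2&0.7&0.4&100&66&10&1&-3\\
3&0.8&0.6&120&82&0&-6&-6
\end{array}
\]
For two periods $U$ leads in both sales and revenue, but the last column is negative from the first step on.

The second example concerns condition 3. Let $\Lambda=\varphi=1$, $T=1$ and $S=1/2$, with no other targets. Put $v(p)=1$ for $p\le3$ and $v(p)=(p-\sqrt{p^2-8})/2$ for $p\ge3$. Above $p^*=3$ we have $pv=2+v^2$, so $h=2v$ decreases, as the printed condition of \cite{RGK} asks. The algorithm keeps $v=1/2$ and earns $9/4$. Using $v=1/4$ and $v=3/4$ for half of the time each earns $37/16$, which is more. If instead $v(p)=1$ for $p\le2$ and $v(p)=1/(p-1)$ for $p\ge2$, then $h=1$ and both plans earn $3/2$. So uniqueness can fail when $h$ is not strictly increasing.

The third example shows that the proviso in Theorem~\ref{thm2} is needed. Let $a=b=\Lambda=1$, $T=2$ and $S=1/4$, with no other targets. Let $\varphi=1$ on $[0,1)$ and $\varphi=1/4$ on $[1,2]$. Formula \eqref{eq:closed} gives $q=-0.3$ and the prices $0.65$ and $1.1$. The first period alone sells $0.35>S$, which the formula offsets by negative sales in the second. The capped algorithm gives $q=-0.5$ and sells exactly the stock in the first period, at the price $0.75$.

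\section{Further directions}\label{sec:further}

We close with two questions suggested by the proof.
\begin{itemize}
\item \textit{Other propensities.} Lemma~\ref{lem:compare} uses neither linearity nor conditions 1--3. If $h$ is not monotone, the maximizer of \eqref{eq:profit} can jump as the cost varies. One may ask for a version of the algorithm that alternates between two maximizers at such a jump.
\item \textit{Several types of objects.} With a single stock and $c>0$, the inequalities $0\le r\le cs$ give $s\ge0$. With several stocks they control only a weighted sum of the sales leads. It would be interesting to know what should replace \eqref{eq:invariant} there.
\end{itemize}

\end{document}
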